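# On-Line Optimization of Switched-Mode Systems: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the convergence-rate bound of Wardi, Ding, Egerstedt, and Azuma for on-line Newton optimization of switching times. As in their work, the data are three times continuously differentiable, the target is an interior stationary point with positive-definite Hessian, the errors and the time step are small, and no switch occurs during the step. The proof rests on the fact that, between switches, the gradient of the cost-to-go is constant along the state trajectory, whether or not the switching times are optimal. It gives a bound that does not contain the time step and whose constants do not depend on the state observer. The original bound follows for each fixed observer trajectory, and uniformly over observers whose errors share a Lipschitz constant. An example shows that it does not hold uniformly over all observers.**

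## I. Introduction

A basic problem in the control of switched-mode systems is to choose the switching times of a given sequence of modes so as to minimize an integral cost. Off-line algorithms based on first and second derivatives can be found in [4], [6], [10]. When the state is known only through an observer, the switching times have to be revised while the system runs. Reference [1] does so by tracking the minimizer of the estimated cost-to-go. Wardi, Ding, Egerstedt, and Azuma [9] instead take one Newton step per sampling period, and the subject is continued in [3]. The real-time iteration of Diehl, Bock, and Schlöder [2] is an earlier scheme of this kind for nonlinear optimal control, with a proof of contractivity.

Let $\bar\tau(t)$ be the iterate at time $t$, $\Delta t$ the sampling period, and $e$ the state-estimation error. Let $\bar\tau$ be an interior stationary point of the true cost-to-go, with positive-definite Hessian. The main theorem of [9], its Proposition 3.3, was announced in [8]. It concerns $C^3$ data, small errors, and a full Newton step over a short period containing no switch, and it asserts that

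$$\|\bar\tau(t+\Delta t)-\bar\tau\|\le K\Big(\|\bar\tau(t)-\bar\tau\|^2+\Delta t\,\|\bar\tau(t)-\bar\tau\|+\|e(t+\Delta t)\|\Big).\tag{1}$$

Under the same hypotheses we prove that

$$\|\bar\tau(t+\Delta t)-\bar\tau\|\le K\Big(\|\bar\tau(t)-\bar\tau\|^2+\|e(t)\|\,\|\bar\tau(t)-\bar\tau\|+\|e(t+\Delta t)\|\Big),\tag{2}$$

with constants that are independent of the observer. The reason is that, until the next switch, the passage of time changes the true cost-to-go only by an additive constant. The algorithm is therefore applying Newton's method, with noisy data, to one fixed function. The proof reduces to one identity and two Lipschitz bounds.

Inequality (1) follows at once from (2) for each fixed observer trajectory. Its constants can be chosen uniformly over all observers that satisfy, for a given $M\ge0$,

$$\|e(t)\|\le M\Big(\Delta t+\|e(t+\Delta t)\|^{1/2}\Big).\tag{3}$$

This covers observers with Lipschitz errors. Some such restriction is unavoidable for a uniform version of (1).

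Section II sets up the problem and reviews earlier arguments. Section III proves (2) and (1) and gives the example, and Section IV concludes.

## II. Problem Formulation and Previous Results

Fix a horizon $T>0$, modal functions $f_1,\dots,f_{N+1}:R^n\to R^n$, and a running cost $L:R^n\to R$. Switching times $0=\sigma_0\le\sigma_1\le\dots\le\sigma_N\le\sigma_{N+1}=T$ determine the dynamics

$$\dot x(\xi)=f_j(x(\xi)),\qquad \xi\in[\sigma_{j-1},\sigma_j),\quad j=1,\dots,N+1.\tag{4}$$

We write $x(t)$ for the true state, $\hat x(t)$ for the observer's estimate, and $e(t):=\hat x(t)-x(t)$. The cost-to-go from the state $y$ at time $s$ is

$$J(s,y,\sigma):=\int_s^T L(z(\xi))\,d\xi,\tag{5}$$

where $z$ solves (4) with $z(s)=y$. It depends only on the switching times whose index exceeds

$$i(s,\sigma):=\max\{j\in\{0,\dots,N\}\mid\sigma_j\le s\}.\tag{6}$$

As in [9], a switching-time vector is identified with the sub-vector of these future times. We denote the gradient and the Hessian of $J$ with respect to it by

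$$g:=\frac{\partial J}{\partial\sigma},\qquad g_\sigma:=\frac{\partial^2J}{\partial\sigma^2}.$$

Vectors carry the Euclidean norm, and matrices the induced norm.

The proof of (1) in [9] starts from a smoothness result for $J$ whose proof is omitted there. It transfers stationarity to time $t+\Delta t$ by Bellman's principle and expands the gradient jointly in the state and the switching times. It then compares inverse Hessians at two different times and multiplies out the resulting error terms. The argument below needs neither the joint expansion nor a comparison of inverses, and it includes the proof of smoothness. We have not had access to the text of [3], so our comparisons are with [9].

Two of our ingredients are standard. First, the form of (2) is that of the classical estimate for Newton's method with errors in the function and the Jacobian [5, Theorem 5.4.1]. We do not invoke that estimate, but our closing computation is the usual one of local Newton analysis. Second, smoothness of $J$ comes from treating the cost as an extra state and composing flows; see [11] for a recent use of this device. The step that shortens the proof is to apply the additivity of the cost, which underlies Bellman's principle, at *every* nearby switching-time vector. In [9] it is applied only at the optimum.

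Beyond calculus, we use only the following textbook fact [7, Theorem 6.1]: *the maximal flow of a $C^k$ vector field on $R^d$, $k\ge1$, is defined on an open subset of $R\times R^d$ and is $C^k$ jointly in the time and the initial point.*

## III. Convergence Rate of the On-Line Algorithm

*Assumption 3.1:* The functions $f_1,\dots,f_{N+1}$ and $L$ are of class $C^3$.

The algorithm of [9] uses the estimated Hessian

$$H(t):=g_\sigma\big(t,\hat x(t),\bar\tau(t)\big).\tag{7}$$

*Algorithm 3.1 ([9]):*

*Step 1.* Project the direction $-H(t)^{-1}g(t+\Delta t,\hat x(t+\Delta t),\bar\tau(t))$ onto the feasible set at $\bar\tau(t)$, and call the result $\tilde h(t)$.

*Step 2.* Let $\gamma(t)$ be the largest $c\le1$ for which $\bar\tau(t)+c\tilde h(t)$ is feasible.

*Step 3.* Put $\bar\tau(t+\Delta t):=\bar\tau(t)+\gamma(t)\tilde h(t)$.

The theorem of [9] concerns the full step, where $\gamma(t)=1$ and

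$$\bar\tau(t+\Delta t)=\bar\tau(t)-H(t)^{-1}g\big(t+\Delta t,\hat x(t+\Delta t),\bar\tau(t)\big).\tag{8}$$

Fix $t\in[0,T)$, the state $x(t)$, and a vector $\bar\tau$ whose trajectory from $x(t)$ exists on $[t,T]$. Put $i:=i(t,\bar\tau)$. We may take $i<N$, since otherwise there are no variables. We call $\bar\tau$ an *interior stationary point* if

$$t<\tau_{i+1}<\dots<\tau_N<T\qquad\text{and}\qquad g(t,x(t),\bar\tau)=0,\tag{9}$$

and we write $H:=g_\sigma(t,x(t),\bar\tau)$. The remaining hypotheses of [9] are that the errors and the period are small,

$$\max\big\{\Delta t,\ \|\bar\tau(t)-\bar\tau\|,\ \|e(t)\|,\ \|e(t+\Delta t)\|\big\}<\delta,\tag{10}$$

and that no switch occurs during the step,

$$i(t,\bar\tau(t))=i(t+\Delta t,\bar\tau(t+\Delta t))=i(t,\bar\tau)=i(t+\Delta t,\bar\tau).\tag{11}$$

*Proposition 3.1:* Let Assumption 3.1 hold, and let $\bar\tau$ be an interior stationary point with $H$ nonsingular (for instance, positive definite). There exist $\delta\in(0,1]$ and $K>0$, depending only on the system, the cost, $t$, $x(t)$, and $\bar\tau$, such that (8), (10), and (11) imply (2).

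*Proof:* We first choose the constants. Let $\Phi_j^r$ be the time-$r$ flow of the $C^3$ vector field $(y,c)\mapsto(f_j(y),L(y))$ on $R^{n+1}$. For $s<\sigma_{i+1}<\dots<\sigma_N<T$, the cost $J(s,y,\sigma)$ is the last coordinate of

$$\Phi_{N+1}^{T-\sigma_N}\circ\dots\circ\Phi_{i+2}^{\sigma_{i+2}-\sigma_{i+1}}\circ\Phi_{i+1}^{\sigma_{i+1}-s}(y,0).$$

This composition is defined and $C^3$ near $(t,x(t),\bar\tau)$. Hence, for a small $\rho\in(0,1]$, the following statements hold on the compact convex set

$$B:=\{(s,y,\sigma)\mid t\le s\le t+\rho,\ \|y-x(t)\|\le\rho,\ \|\sigma-\bar\tau\|\le\rho\}.$$

The ordering $s<\sigma_{i+1}<\dots<\sigma_N<T$ is satisfied. The maps $g$ and $g_\sigma$ are Lipschitz in each argument, with a common constant $C>0$. The matrix $g_\sigma$ is invertible, with $\|g_\sigma^{-1}\|\le\beta$ for some $\beta>0$.

Choose $\delta\le\rho/2$ so that the solution of $\dot x=f_{i+1}(x)$ issuing from $x(t)$ stays within $\rho/2$ of $x(t)$ on $[t,t+\delta]$. Put $s:=t+\Delta t$ and $u:=\bar\tau(t)-\bar\tau$. By (11) the true state follows this solution on $[t,s]$, so by (10) every point at which $g$ or $g_\sigma$ is evaluated below lies in $B$.

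No $\sigma$ with $\|\sigma-\bar\tau\|<\rho$ switches during $[t,s]$. Therefore, for all such $\sigma$,

$$J(t,x(t),\sigma)=\int_t^sL(x(\xi))\,d\xi+J(s,x(s),\sigma),\tag{12}$$

and the integral does not depend on $\sigma$. Differentiating in $\sigma$ and using $g(t,x(t),\bar\tau)=0$, we get

$$g(s,x(s),\bar\tau(t))=g(t,x(t),\bar\tau(t))=Au,\qquad A:=\int_0^1g_\sigma(t,x(t),\bar\tau+\theta u)\,d\theta.\tag{13}$$

By (8) and (13),

$$H(t)\big(\bar\tau(s)-\bar\tau\big)=\big(H(t)-A\big)u+\Big(g(s,x(s),\bar\tau(t))-g(s,\hat x(s),\bar\tau(t))\Big).\tag{14}$$

The Lipschitz bounds give $\|H(t)-A\|\le C(\|u\|+\|e(t)\|)$, and they bound the last difference in (14) by $C\|e(s)\|$. Since $\|H(t)^{-1}\|\le\beta$, inequality (2) holds with $K=\beta C$. ■

The second part of the next result is Proposition 3.3 of [9], and the first part is a uniform version of it.

*Corollary 3.1:* Let the assumptions of Proposition 3.1 hold, and let $\delta$ and $K$ be its constants.

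(i) If (3), (8), (10), and (11) hold, then (1) holds with the constant $(1+M)K$. Condition (3) is satisfied with $M=\max\{1,\Lambda\}$ whenever (10) holds and $e$ is $\Lambda$-Lipschitz on $[t,t+\Delta t]$.

(ii) For every observer trajectory $\hat x(\cdot)$, with no regularity assumed, there exists $\delta'>0$ such that (8), (11), and (10) with $\delta'$ in place of $\delta$ imply (1).

*Proof:* Keep the notation $s$ and $u$. By (3),

$$\|e(t)\|\,\|u\|\le M\Delta t\,\|u\|+\tfrac M2\big(\|u\|^2+\|e(s)\|\big),$$

and substitution in (2) gives the first claim of (i). In the Lipschitz case, $\|e(t)\|\le\Lambda\Delta t+\|e(s)\|$, and $\|e(s)\|\le\|e(s)\|^{1/2}$ because $\delta\le1$.

In (ii), $e(t)$ is a fixed vector. If it is zero, take $\delta'=\delta$, and (2) implies (1). Otherwise take $\delta'=\|e(t)\|$, so that (10) cannot hold. ■

The last case is vacuous, as it must be when the constants are allowed to depend on $e(t)$. The quantitative content of the theorem lies in Proposition 3.1 and in part (i).

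We add that the full-step hypothesis costs nothing. The proof of Proposition 3.1 bounds the distance from $\bar\tau$ to the right-hand side of (8), whether or not the algorithm accepts that point. If $\delta$ is reduced so that $3K\delta\le\rho$, this distance is less than $\rho$. The point is then strictly feasible at time $t+\Delta t$, and Steps 1 and 2 leave the Newton step unchanged.

It remains to explain why (3) appears. Equation (31) of [9] estimates the error in $H(t)^{-1}$ in terms of $e(t+\Delta t)$, although $H(t)$ is computed from $\hat x(t)$. This is legitimate when $e$ is Lipschitz, which is in keeping with the use of $\dot{\hat x}$ elsewhere in [9]. The following example shows that it cannot be done uniformly for arbitrary observers.

*Example 3.1:* Let $n=N=1$, $T=2$, $f_1=1$, $f_2=0$, $L(x)=x^2/2$, $t=0$, and $x(0)=-1$. Direct differentiation of (5) gives

$$g(s,y,\sigma)=(2-\sigma)(y+\sigma-s),\qquad g_\sigma(s,y,\sigma)=2-2\sigma-y+s.$$

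Thus $\bar\tau=1$ is an interior stationary point with $H=1$, and $x(s)=s-1$ until the switch. Let $\bar\tau(0)=1+u$, $e(0)=a$, and $e(\Delta t)=b$, where $u,a,b\in[0,1/10]$ and $0<\Delta t\le1/10$. Any such $a$ and $b$ are the end values of an affine error function. The Newton step (8) gives

$$\bar\tau(\Delta t)-1=u-\frac{(1-u)(u+b)}{1-2u-a}=-\frac{u^2+au+(1-u)b}{1-2u-a}.$$

This point lies in $[0.8,1]$, so the full step is taken and (11) holds. Moreover,

$$|\bar\tau(\Delta t)-\bar\tau|\ge u^2+au+b.\tag{15}$$

Hence (2) is sharp here up to the constant, and none of its three terms can be dropped.

Now take $a=\varepsilon$, $b=0$, and $u=\Delta t=\varepsilon^2$. The left-hand side of (1) is at least $\varepsilon^3$, while its right-hand side is $2K\varepsilon^4$. Letting $\varepsilon\to0$ shows that no single pair $(\delta,K)$ makes (1) valid for all observers.

In this example, condition (3) is in fact necessary. Suppose that, for given $\Delta t$, $a$, and $b$, inequality (1) holds with some $K\ge1$ for all $u\in[0,a]$. Taking $u=a/(2K)$ and using (15) gives $a^2\le2Ka\,\Delta t+4K^2b$. Therefore $a\le2K(\Delta t+\sqrt b)$, which is (3) with $M=2K$.

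## IV. Conclusions

Near a nondegenerate interior stationary point and between switches, the on-line algorithm of [9] is a perturbed Newton method for a single function of the switching times. This observation reduces the analysis of one step to the identity (14), and it yields a bound whose constants are the same for every observer. It also shows that the term $\Delta t\,\|\bar\tau(t)-\bar\tau\|$ in (1) comes from the change in the estimation error over a sampling period, and not from the shrinking of the horizon. As in [9], steps that contain a switch and stationary points on the boundary of the feasible set are not treated.
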